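# Splitting Transportation Games into Few Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite and semi-infinite transportation games with integer supplies and demands and bounded nonnegative profits. If all players are split into unit players, then the core of the new game, summed over the pieces of each player, is the Owen set of the original game. We ask how few pieces have the same effect. For a player with supply or demand $b$, it is shown that $(1+o(1))\log b/\log\log b$ pieces suffice, with sizes that depend only on $b$ and on the player's side of the market. In the worst case this is asymptotically optimal, even if the pieces may depend on all data of the problem. If suppliers and demanders must be split by one rule that depends only on $b$, then the optimal constant is 2 instead of 1.

*Journal of Economic Literature Classification Number:* C71, C61.

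*Mathematics Subject Classification Number:* 91A12, 90C08, 90C34.

*Keywords:* transportation games, core, Owen set, splitting of players, core equivalence.

## 1 Introduction

Shapley and Shubik (1972) proved that the core of an assignment game is the set of optimal solutions of the dual program. For the transportation games of Sánchez-Soriano, López and García-Jurado (2001) this is no longer true. There the optimal dual solutions, which are the competitive prices, yield only a part of the core, called the Owen set. Sánchez-Soriano, Llorca, Tijs and Timmer (2000) link the two classes of games, also for infinitely many demanders, by an expansion-contraction procedure. They replace a player with supply or demand $b$ by $b$ unit players, solve the resulting assignment problem, and add up the payoffs of these unit players. The outcome lies in the Owen set. So splitting the players into units removes all noncompetitive allocations from the core.

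Earlier results of this kind concern many players of equal size. Owen (1975) shows that the core of a linear production game approaches the dual payoffs under replication, and Samet and Zemel (1984) characterize when finitely many replications are enough. Rosenmüller (1982) obtains equality when there are sufficiently many players of each type. Vazirani (2023) proves equality for finite transportation games in which all supplies and demands are the same. Equal pieces, however, need not save anything: example 2 is a three-player problem in which $b$ equal pieces are required.

In this paper we allow unequal pieces and ask how many are needed. A binary splitting shows that about $\log_2 b$ pieces are enough, but this is not optimal. We construct a rule that cuts a player of size $b$ into at most
$$(1+o(1))\frac{\log b}{\log\log b}$$
pieces and reduces the core to the Owen set. It works in every finite or semi-infinite transportation problem with integer supplies and demands and bounded nonnegative profits. The rule uses only $b$ and whether the player supplies or demands. A three-player problem shows that complete knowledge of the market does not improve the constant 1 in the worst case. Knowledge of the side does matter: for rules that treat both sides alike, the best constant is 2.

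Some of our tools come from elsewhere. The idea of determining a core element from the coalitions whose constraints must be tight is that of Rosenmüller's nondegeneracy. The lower bound adapts the determinant estimate for threshold functions of Muroga, Toda and Takasu (1961). The building block of the upper bound is a variant of the large-weight constructions of Håstad (1994) and Alon and Vu (1997); see also Babai, Hansen, Podolskii and Sun (2021). These constructions give particular systems of weights. We need a partition of every integer, and the partitions of unrelated integers must fit together whenever their owners trade, in any amounts.

The paper has seven sections. Section 2 defines splittings and section 3 proves the lower bounds. In section 4 we reduce the upper bounds to a statement about finite forests. Section 5 provides the building block, and section 6 constructs the rules and proves the main theorem. We close with a remark on divisible goods.

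## 2 Transportation games and their splittings

Think of a regulator who breaks up the firms in a market into independent companies. The regulator wants every stable division of the profit to be a competitive one, and wants to create as few companies as possible.

Formally, a *transportation problem* $T$ has a finite set $P$ of suppliers and a finite or countably infinite set $Q$ of demanders. Each player $k\in N=P\cup Q$ has a positive integer *capacity* $b_k$, which is its supply or demand. The profits per unit $t_{ij}$, $i\in P$, $j\in Q$, are nonnegative and bounded. A *plan* is a nonnegative integer matrix $X=[x_{ij}]$ whose row and column sums do not exceed the capacities. It has finitely many nonzero entries, and its profit is $t\cdot X=\sum t_{ij}x_{ij}$.

The worth $w(S)$ of $S\subset N$ is the supremum of the profits of the plans that use only players of $S$, and $v(T)=w(N)$. For a function $z$ we write $z(S)=\sum_{k\in S}z(k)$. The core is
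$$C(w)=\{z\in\mathbb R_+^N: z(N)=v(T),\ z(S)\ge w(S)\text{ for all }S\subset N\}.$$
The dual program minimizes $\sum_k b_kp_k$ over all $p\in\mathbb R_+^N$ with $p_i+p_j\ge t_{ij}$ for $i\in P$, $j\in Q$. Its set of optimal solutions is $O_d(T)$, and
$$\operatorname{Owen}(T)=\{(b_kp_k)_{k\in N}:p\in O_d(T)\}.$$
For finite $Q$ the next result follows from linear programming duality.

**Theorem 1** *(Theorems 7 and 8 in Sánchez-Soriano et al. (2000)) The dual program has value $v(T)$, the set $O_d(T)$ is nonempty, and $\operatorname{Owen}(T)\subset C(w)$.*

A *partition* of $b$ is a finite set of *pieces* whose *sizes* are positive integers with sum $b$. We write $\|r\|$ for the size of a piece and $\|A\|$ for the total size of a set of pieces. A *splitting* $\Pi$ of $T$ gives each player $k$ a partition $\Pi_k$ of $b_k$. It defines a new transportation problem, in which the players are the pieces, the capacities are their sizes, and a piece of $i$ and a piece of $j$ make a profit of $t_{ij}$ per unit. Let $w^\Pi$ be the corresponding game.

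For a set $S$ of pieces put $S_k=S\cap\Pi_k$. Then $w^\Pi(S)$ is the value of $T$ with the capacities $\|S_k\|$. Indeed, shipments of pieces can be added up, and conversely the units shipped by a player can be distributed over its pieces.

The *contraction* of a payoff vector $z$ for the pieces is $\kappa(z)=(z(\Pi_k))_{k\in N}$. For $p\in O_d(T)$, let $z^p$ pay $p_k\|r\|$ to each $r\in\Pi_k$. Weak duality and theorem 1 give $z^p\in C(w^\Pi)$. Since all pieces of a player can join a coalition together, we obtain
$$\operatorname{Owen}(T)\subset\kappa(C(w^\Pi))\subset C(w).$$
We call the splitting *competitive* if $\kappa(C(w^\Pi))=\operatorname{Owen}(T)$.

A *rule* specifies, for every positive integer $b$, a partition $\pi^+(b)$ for suppliers and a partition $\pi^-(b)$ for demanders of capacity $b$. It is *symmetric* if $\pi^+=\pi^-$. It is *competitive* if it yields a competitive splitting of every transportation problem.

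**Example 2** The problem $T_b$ has a supplier 0 of capacity $b$, a demander 1 of capacity $b$ and a demander 2 of capacity 1. Both profits equal 1, so $v(T_b)=b$. A feasible dual solution has value at least $b+p_2$. Hence an optimal one has $p_2=0$, $p_0=1$ and $p_1=0$, and
$$\operatorname{Owen}(T_b)=\{(b;0,0)\}.$$
Split players 0 and 1 into $n$ equal pieces each, where $n$ is a divisor of $b$ and $n<b$. Pay $(b-1)/n$ to each piece of player 0, pay $1/n$ to each piece of player 1, and pay nothing to player 2. A coalition with at least as many pieces of player 1 as of player 0 receives at least its supply. Any other coalition leaves at least one unit unsold and receives at least its supply minus one. So this is a core element. Its contraction is $(b-1;1,0)$, and the splitting is not competitive.

From now on logarithms are to base 2.

## 3 Lower bounds

The problem $T_b$ also limits what unequal pieces can achieve. It can be made semi-infinite, without affecting the proof, by adding demanders with zero profits.

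**Theorem 3** *Let $b\ge16$ and consider a competitive splitting of $T_b$.*

1. *At least one of the players 0 and 1 has at least $\log b/\log\log b-1$ pieces.*
2. *If these two players are split in the same way, then each has at least $2\log b/\log\log b-2$ pieces.*

**Proof.** Index the pieces of players 0 and 1 by sets $I_0$ and $I_1$. For part 1 take these sets disjoint. For part 2 take $I_0=I_1$, with equal indices for corresponding pieces. Let $I=I_0\cup I_1$ and $n=|I|$, and let $a\in\mathbb R^I$ be the vector of sizes. Define
$$\Sigma=\{\mathbf 1_B-\mathbf 1_A: A\subset I_0,\ B\subset I_1,\ a(B)-a(A)\ge-1\}\subset\{-1,0,1\}^I$$
and
$$K=\{u\in\mathbb R_+^I: u(I_0)=u(I_1),\ \sigma\cdot u\ge-1\text{ for all }\sigma\in\Sigma\}.$$
Then $a\in K$.

Suppose that the polyhedron $K$ is unbounded. A suitably scaled direction of recession $\xi\ge0$ satisfies $\xi(I_0)=\xi(I_1)=1$ and $\sigma\cdot\xi\ge0$ for all $\sigma\in\Sigma$. Pay $a_r-\xi_r$ to piece $r$ of player 0, pay $\xi_r$ to piece $r$ of player 1, and pay nothing to player 2. These payoffs are nonnegative and add up to $b$.

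A coalition that contains exactly the pieces $A$ of player 0 and $B$ of player 1 is worth at most $\min\{a(A),a(B)+1\}$. It receives $a(A)+\xi(B)-\xi(A)$. If $a(B)-a(A)\ge-1$, this is at least $a(A)$. Otherwise it is at least $a(A)-1\ge a(B)+1$. So we have a core element with contraction $(b-1;1,0)$, which contradicts competitiveness.

Hence $K$ is a polytope. Each vertex solves $n$ independent equations with coefficients and right-hand sides in $\{-1,0,1\}$. By Cramer's rule and Hadamard's inequality, its coordinates are at most $n^{n/2}$. The same bound then holds for $a$, and
$$b\le n^{1+n/2}.$$
If $n\le\log b$, this gives $n\ge2\log b/\log\log b-2$. If $n>\log b$, that inequality holds because $\log\log b\ge2$. Both parts follow. □

## 4 Rules and networks

A semi-infinite problem need not have an optimal plan, and the next lemma provides a substitute. For a supplier $i$ let $\ell_i=\limsup_j t_{ij}$ if $Q$ is infinite, and $\ell_i=0$ otherwise. For a demander $j$ let $\ell_j=0$.

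**Lemma 4** *There is a plan $X$ whose nonzero entries form a forest on $N$ and for which*
$$v(T)\le t\cdot X+\sum_{i\in P}e_i\ell_i,$$
*where $e_k$ denotes the capacity of player $k$ that $X$ leaves unused.*

**Proof.** If $Q$ is finite, an optimal plan satisfies the inequality. Otherwise take plans $X^1,X^2,\dots$ with profits tending to $v(T)$. After passing to a subsequence they converge entrywise to a plan $X$. Let $J\subset Q$ be finite and contain all demanders served by $X$. For large $\nu$ the plans $X^\nu$ and $X$ agree on $P\times J$, so
$$t\cdot X^\nu\le t\cdot X+\sum_{i\in P}e_i\sup_{j\notin J}t_{ij}.$$
The inequality follows by letting $\nu\to\infty$ and then letting $J$ increase to $Q$.

If the nonzero entries contain a cycle, shift units around it, in a direction that does not lower the profit, until an entry vanishes. This preserves all $e_k$. After finitely many such steps we have a forest. □

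Now fix a rule in which every partition has a *marked* piece of size 1. A *network* is a finite forest without isolated vertices, together with the following data.

- Every vertex has a sign, $+$ or $-$, and adjacent vertices have opposite signs.
- Every edge $e$ has a positive integer *flow* $y_e$.
- Every vertex $k$ has capacity $b_k=\sum_{e\ni k}y_e$ and carries a copy $\Pi_k$ of $\pi^+(b_k)$ or $\pi^-(b_k)$, according to its sign.

A *subflow* is an integer vector $y'$ with $0\le y'\le y$. Its *load* at $k$ is $\sum_{e\ni k}y'_e$. A set $S$ of pieces is *balanced* if some subflow has load $\|S_k\|$ at every vertex $k$. The network is *rigid* if the following holds: a real function $\delta$ on its pieces that vanishes on all marked pieces, and has $\delta(S)=0$ for all balanced $S$, is identically zero.

**Lemma 5** *Suppose that all networks of a rule are rigid. Then for every transportation problem $T$ the resulting splitting satisfies $C(w^\Pi)=\{z^p:p\in O_d(T)\}$. In particular, the rule is competitive.*

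**Proof.** Let $z\in C(w^\Pi)$ and let $p_k$ be the payoff of the marked piece of player $k$. Take $X$ from lemma 4. Let $K$ be any finite set of players that contains $P$ and all demanders served by $X$.

We build a network. Give the suppliers sign $+$ and the demanders in $K$ sign $-$. If $x_{ij}>0$, join $i$ and $j$ by an edge $e$ with flow $x_{ij}$ and put $t_e=t_{ij}$. If $k\in K$ has $e_k>0$, attach to $k$ a new leaf of opposite sign by an edge $e$ with flow $e_k$, and put $t_e=\ell_k$. Every $k\in K$ then has capacity $b_k$ in the network, and $v(T)\le t\cdot y$. Extend $z$ and $p$ by zero to the new leaves.

Let $S$ be balanced, with subflow $y'$. We claim that
$$z(S)\ge t\cdot y'. \tag{1}$$
The pieces of $S$ that belong to players can ship $y'$ along the edges coming from $X$. This proves (1) if $Q$ is finite. If $Q$ is infinite, each supplier $i$ still has the units that $y'$ sends to its new leaf. Let $\varepsilon>0$. For each such unit choose a different demander $j\notin K$ with $t_{ij}>\ell_i-\varepsilon$ and $z(\Pi_j)<\varepsilon$. This is possible because $z$ is summable. Add all pieces of these demanders to the coalition. Its core inequality gives $z(S)\ge t\cdot y'-2\varepsilon\sum_{i\in P}b_i$, and (1) follows.

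The set $S'$ of all other pieces of the network is balanced, with subflow $y-y'$. Since $z(S)+z(S')\le v(T)\le t\cdot y$, equality holds in (1). The marked pieces at the ends of an edge $e=ij$ form a balanced set, so $p_i+p_j=t_e$.

Define $\delta(r)=z(r)-p_k\|r\|$ for $r\in\Pi_k$. This function vanishes on the marked pieces, and for balanced $S$
$$\delta(S)=\sum_{e=ij}(t_e-p_i-p_j)y'_e=0.$$
By rigidity $\delta=0$. As any player can be included in $K$, we have $z(r)=p_k\|r\|$ for all $k\in N$ and $r\in\Pi_k$.

Finally, the core inequalities for pairs of marked pieces give $p_i+p_j\ge t_{ij}$ for all $i\in P$, $j\in Q$. Also $p\ge0$ and $\sum_kb_kp_k=v(T)$. So $p\in O_d(T)$ and $z=z^p$. The reverse inclusion was noted in section 2. □

The following example shows how the lemma is used.

**Example 6** For $2^u\le b<2^{u+1}$ take a marked piece of size 1, then pieces of sizes $1,2,\dots,2^{u-1}$, and finally a piece of size $b-2^u$ if this number is positive. Every integer from 0 to $b$ is the size of a set of pieces. Hence, in a network, any set of pieces of one vertex can be completed to a balanced set by pieces of its neighbours. The same completion works for all sets of equal size at that vertex, so these sets have the same value of $\delta$. Every piece after the first has the size of a set of earlier pieces, and therefore $\delta=0$. This symmetric rule is competitive and uses $\lceil\log b\rceil+1$ pieces.

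With $o(\log b)$ pieces, only $b^{o(1)}$ integers are sizes of sets of pieces, and this argument is no longer available.

## 5 Rigid pairs of partitions

We begin with the situation on a single edge. Let $G^+$ and $G^-$ be partitions of the same integer, each with a marked piece of size 1. The pair is *rigid* if $\delta=0$ is the only function on their disjoint union that vanishes on both marked pieces and satisfies
$$\delta(A)+\delta(B)=0\quad\text{whenever }A\subset G^+,\ B\subset G^-,\ \|A\|=\|B\|.$$

The growth rate in the next lemma is that of Håstad (1994) and Alon and Vu (1997), and the proof follows their idea of a recursion along an ordering of the subsets of an $m$-element set. We use Möbius inversion, as Lindström (1971) does for a related weighing problem. We give the details because we need an even division of the pieces over the two sides, as well as property 2.

**Lemma 7** *Let $\theta\in\{1,2\}$, $m\ge10$ and $n=2^m$. There is a rigid pair $G^+,G^-$ of partitions of an integer $R$ with the following properties.*

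1. *Each partition has $\theta(n/2+1)$ pieces. If $\theta=2$, they are copies of each other.*
2. *For every real $s\in[1,R]$ there are $A\subset G^+$ and $B\subset G^-$ with $s/(2n)\le\|A\|-\|B\|\le s$. The same holds with $G^+$ and $G^-$ interchanged.*
3. *$(m-6)n/2\le\log R\le mn/2$.*

**Proof.** First let $\theta=1$. List the subsets of $\{0,\dots,m-1\}$ with at least four elements as $\alpha_1,\dots,\alpha_q$, in increasing order of $\sum_{\nu\in\alpha}2^\nu$. A set comes after its proper subsets, and $\alpha_q$ is the full set. For $u<q$ put $\beta_u=\alpha_u\cap\alpha_{u+1}$. Then
$$|\beta_u|=|\alpha_{u+1}|-1\ge3. \tag{2}$$
To see this, let $\nu$ be the least element missing from $\alpha_u$, and let $\mu$ be the part of $\alpha_u$ above $\nu$. The set $\alpha_{u+1}$ consists of $\mu$, the element $\nu$, and the $\max\{0,3-|\mu|\}$ smallest elements. These last elements lie in $\alpha_u$, because $|\mu|+\nu=|\alpha_u|\ge4$. So $\alpha_{u+1}\setminus\alpha_u=\{\nu\}$.

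We work with real functions of a subset $\gamma\subset\{0,\dots,m-1\}$ and write $\langle f,\zeta\rangle=\sum_\gamma f(\gamma)\zeta(\gamma)$. Let $\chi_\alpha(\gamma)=1$ if $\gamma\supset\alpha$, and $0$ otherwise. Let $f_u(\gamma)=1$ if $\gamma\supset\alpha_u\setminus\beta_u$ and $|\beta_u\setminus\gamma|$ is odd, and $0$ otherwise. The supports of $f_u$ and $\chi_{\alpha_{u+1}}$ are disjoint. Moreover,
$$f_u=\tfrac12\chi_{\alpha_u\setminus\beta_u}\Big(1-\prod_{\nu\in\beta_u}(2\chi_{\{\nu\}}-1)\Big)=-2^{|\beta_u|-1}\chi_{\alpha_u}+\sum_{\alpha\subsetneq\alpha_u}c_{u,\alpha}\chi_\alpha, \tag{3}$$
where the $c_{u,\alpha}$ are integers of absolute value at most $2^{|\beta_u|-2}$.

For a real number $\zeta_0$ consider the system
$$\langle\chi_\alpha,\zeta\rangle=0\ \ (|\alpha|\le3),\qquad\langle\chi_{\alpha_1},\zeta\rangle=\zeta_0,\qquad\langle f_u+\chi_{\alpha_{u+1}},\zeta\rangle=0\ \ (1\le u<q). \tag{4}$$
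By (3), it determines the numbers $\langle\chi_\alpha,\zeta\rangle$ one after another. By Möbius inversion it therefore has exactly one solution. Let $a$ be the solution for $\zeta_0=1$, and put $g_u=\langle\chi_{\alpha_u},a\rangle$. The $g_u$ are integers, $g_1=1$, and
$$2^{|\beta_u|-2}g_u\le g_{u+1}\le2^{|\beta_u|}g_u. \tag{5}$$
Indeed, if (5) holds for all smaller indices, then (2) gives $g_1+\dots+g_{u-1}<g_u$. By (3) and (4), $g_{u+1}$ then differs from $2^{|\beta_u|-1}g_u$ by at most $2^{|\beta_u|-2}g_u$.

In the inversion formula
$$a(\gamma)=\sum_{u:\,\alpha_u\supset\gamma}(-1)^{|\alpha_u|-|\gamma|}g_u$$
the term $u=q$ outweighs all others together. So $a(\gamma)$ is a nonzero integer of sign $(-1)^{m-|\gamma|}$, and $|a(\gamma)|<2g_q$.

Let $G^+$ consist of a marked piece and a piece of size $a(\gamma)$ for each $\gamma$ with $a(\gamma)>0$. Let $G^-$ consist of a marked piece and a piece of size $-a(\gamma)$ for each other $\gamma$. Both have $n/2+1$ pieces. They have the same total $R$, since $\langle\chi_\emptyset,a\rangle=0$, and $g_q\le R\le ng_q$.

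A function $f$ with values in $\{0,1\}$ selects sets $A\subset G^+$ and $B\subset G^-$ with $\langle f,a\rangle=\|A\|-\|B\|$. All functions paired with $\zeta$ in (4) are of this kind. They select sets of equal size, once the marked piece of $G^-$ is added in the case of $\chi_{\alpha_1}$. Hence, if $\delta$ is as in the definition of rigidity, its restriction to the unmarked pieces solves (4) with $\zeta_0=0$. So $\delta=0$ and the pair is rigid.

Every $g_u$ has the form $\|A\|-\|B\|$. Passing to the complements of $A$ and $B$ gives the same number with the two sides interchanged. By (5) and $R\le ng_q$, for every $s\in[1,2R]$ the largest $g_u\le s$ is at least $s/(2n)$. This proves property 2.

From (2) and (5) we get
$$\log R\ge\sum_{u=2}^q(|\alpha_u|-3)\ge\sum_{\alpha}(|\alpha|-3)=(m-6)n/2,$$
where the last sum is over all subsets, and
$$\log(2R)\le1+m+\sum_{u=2}^q(|\alpha_u|-1)\le1+m+mn/2-(q-1)\le mn/2.$$

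For $\theta=2$ take two copies of $G^+\cup G^-$, which is a partition of $2R$, and keep the marked piece of $G^+$. Properties 1 to 3 follow from the estimates above. To check rigidity, first compare each piece with its copy. This shows that $\delta$ on the second copy is minus $\delta$ on the first. Hence sets of equal size within the first copy have the same value of $\delta$. In particular $\delta$ vanishes on all pieces of size 1. Changing the sign of $\delta$ on $G^-$ and applying the case $\theta=1$ gives $\delta=0$. □

The next lemma will allow us to partition every integer, and not only special ones.

**Lemma 8** *In the situation of lemma 7, every residue class modulo $R$ contains a sum of at most $9\sqrt{mn}$ numbers, each of which is the size of a nonempty subset of $G^+$ or of $G^-$.*

**Proof.** Let $a$ now denote the vector of the sizes of all pieces of $G^+$ and $G^-$. It has at most $4n$ coordinates, with sum $2R$.

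The vectors in $a^\perp$ with entries in $\{-1,0,1\}$ span $a^\perp$. To see this, let $\xi$ be orthogonal to all of them. After subtracting a multiple of $a$, we may assume that $\xi$ vanishes on both marked pieces. Changing its sign on $G^-$ and using rigidity gives $\xi=0$. So $a^\perp$ has a basis $\sigma_1,\sigma_2,\dots$ of such vectors.

Put $D=\lceil2\sqrt{mn}\,\rceil$ and choose $M$ in the given class with $D\le M/(2R)<D+1$. Let $e$ be the unit vector of a marked piece. There are real numbers $\omega_u$ with
$$\frac{M}{2R}\mathbf 1=Me+\sum_u\omega_u\sigma_u.$$
Round the $\omega_u$ independently up or down, preserving their expected values. The right-hand side becomes a random integer vector $c$ with $a\cdot c=M$.

By Hoeffding (1963), a sum of at most $4n$ independent variables, each confined to an interval of length 1, deviates from its mean by $D$ or more with probability at most $2\exp(-2D^2/(4n))$. This is at most $2\exp(-2m)<1/(4n)$. Hence some outcome has $0<c_r\le2D$ for every piece $r$. For this outcome
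$$M=\sum_{\nu=1}^{2D}\|\{r:c_r\ge\nu\}\|.$$
Divide each of these sets into its parts in $G^+$ and $G^-$, and omit empty parts. This leaves at most $4D\le9\sqrt{mn}$ terms. □

## 6 Competitive rules with few pieces

Fix $\theta\in\{1,2\}$. Let $m_0\le m_1\le\cdots$ be the sequence in which every integer $m\ge10$ occurs $m^2$ times. For each $m$ fix a pair from lemma 7. Put $n_l=2^{m_l}$, let $R_l$ be the integer partitioned by the pair for $m_l$, and define
$$U_0=1,\qquad U_{l+1}=R_lU_l.$$
By property 3, the sequence $R_l$ is nondecreasing and $R_l\ge2^{2n_l}\ge64n_l\ge32n_{l+1}$. The *level* of a positive integer $s$ is the index $l$ with $U_l\le s<U_{l+1}$.

*Block $l$* of sign $+$ or $-$ is the partition $G^+$ or $G^-$ for $m_l$, with all sizes multiplied by $U_l$. Its total size is $U_{l+1}$. The piece of size $U_l$ that comes from the marked piece is its *base piece*.

We now define $\pi^\pm(b)$. If $b<U_3$, put $L=0$ and take $b$ unit pieces, one of them marked. We call these the *top pieces*. If $b\ge U_3$, let $L+2$ be the level of $b$ and put $n=n_{L+2}$. Then $L\ge1$ and
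$$U_{L+1}\le b/R_{L+1}\le b/(32n). \tag{6}$$
In this case the partition has three kinds of pieces.

- **Blocks.** Take the blocks $0,\dots,L-1$ of the appropriate sign. The base piece of block 0 is marked.
- **Correcting pieces.** For $l=0,\dots,L-1$ in turn, take at most $9\sqrt{m_ln_l}$ correcting pieces of index $l$. Each has the size of a subset of block $l$ of one of the two signs. By lemma 8 they can be chosen so that $b$, minus the total size of the blocks and correcting pieces of index at most $l$, is divisible by $U_{l+1}$.
- **Top pieces.** Let $\Delta=2^\tau U_L$, where the integer $\tau\ge0$ is determined by $b/(16n)<\Delta\le b/(8n)$. From what remains of $b$, take three pieces of each of the sizes $U_L,2U_L,\dots,\Delta/2$. Then take as many pieces of size $\Delta$ as fit. Use binary expansion to cover the rest with at most one more piece of each smaller size.

This is well defined. Since $1+9\sqrt{m_ln_l}\le n_l$, the first two kinds have total size at most $2nU_L$, which is at most $b/4$ by (6). What remains for the top is thus a multiple of $U_L$ that is at least $3b/4$. The top pieces smaller than $\Delta$ have total size below $4\Delta$. So those of size $\Delta$ have total size above $3b/4-4\Delta\ge b/2+2\Delta$. This gives the following property, which is trivial for $L=0$.

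> (T) Every multiple of $U_L$ in $[0,\lceil b/2\rceil]$ is the size of a set of top pieces. If $L\ge1$, this remains true after at most two top pieces of each size are removed.

The rule is symmetric if $\theta=2$. We first count its pieces.

**Lemma 9** *The partitions $\pi^\pm(b)$ have at most $(\theta+o(1))\log b/\log\log b$ pieces as $b\to\infty$.*

**Proof.** Put $m=m_{L+2}$ and $H=\sum_{l<L}n_l$. Both tend to infinity with $b$. All but at most two of the indices $l$ with $m_l=m-1$ are below $L$. Hence, for large $b$, we have $H\ge((m-1)^2-2)2^{m-1}$, and so $m^22^m=O(H)$.

The blocks and correcting pieces number $(\theta/2+o(1))H$. Since $2^\tau\le b/U_L\le R_{L+2}^3$, the number of top pieces is at most $4\tau+16n=O(m2^m)=o(H)$.

Next, $\sum_{l<L}(m-m_l)n_l\le m^2\sum_{\nu\ge1}\nu2^{m-\nu}=O(H)$. Therefore
$$\log b\ge\log U_L\ge\tfrac12\sum_{l<L}(m_l-6)n_l\ge(m/2-O(1))H.$$
Finally $\log b\le\log U_{L+3}\le m^32^m$, so $\log\log b\le(1+o(1))m$. It follows that $H\le(2+o(1))\log b/\log\log b$. □

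It remains to show that all networks of this rule are rigid. Fix a network, and let $L_k$ be the number $L$ of vertex $k$. We say that $k$ *holds* block $l$ if $l<L_k$, that is, if $b_k\ge U_{l+3}$. Let $W_l$ be the set consisting of all base pieces of blocks of index at most $l$ and all top pieces of vertices with $L_k\le l$.

Let $E$ be a set of edges at a vertex $j$. We say that $E$ *absorbs* a number $h$ if there are sets $B_k\subset\Pi_k$, one for each edge $jk\in E$, with $\|B_k\|\le y_{jk}$ and $\sum_k\|B_k\|=h$. These sets, together with any set of pieces of $j$ of size $h$, form a balanced set.

**Lemma 10** *Let $E$ be a set of edges at $j$ with total flow at least $2R_lU_{l+1}$. Then at least one of the following holds.*

1. *Some edge $jk\in E$ has flow at least $U_{l+1}$, and $k$ holds block $l$.*
2. *$E$ absorbs every multiple of $U_l$ in $[0,U_{l+1}]$, using only pieces of $W_l$.*

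*In both cases $E$ absorbs the size of every subset of block $l$ of the sign opposite to that of $j$, using only pieces of $W_l$ and of blocks of index $l$.*

**Proof.** The last statement is immediate from either alternative. Suppose that the first alternative fails, and let $h\le U_{l+1}$ be a positive multiple of $U_l$.

If some edge $jk\in E$ has $\lceil y_{jk}/2\rceil\ge U_{l+1}$, then $L_k\le l$. By (T), some set of top pieces of $k$ has size $h$, and we are done.

Otherwise, for each $jk\in E$ the number $\lceil y_{jk}/2\rceil$ has a level $l_k\le l$. Put $u_k=U_{l_k}$. Then
$$y_{jk}/(2R_l)<u_k\le\lceil y_{jk}/2\rceil.$$
Vertex $k$ has a subset of $W_l$ of size $u_k$. It is the base piece of block $l_k$ if $k$ holds that block, and otherwise it is given by (T).

The numbers $u_k$ add up to more than $U_{l+1}$. In nonincreasing order, each of them divides $h$ and all its predecessors. So their partial sums cannot jump over $h$, and one partial sum equals $h$. □

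Lemma 10 handles amounts that are small compared with a vertex. For the top pieces we need a balanced set that contains a sizeable fraction of the vertex. Its neighbours may have no pieces of a suitable size, so we also use their other trading partners.

**Lemma 11** *Let $i$ be a vertex of capacity $b\ge U_3$, and let $L$, $n$ and $\Delta$ be as in the construction. There are a multiple $h$ of $U_L$ with $\Delta\le h\le b/2$ and a set $C$ of pieces of other vertices such that $A\cup C$ is balanced for every $A\subset\Pi_i$ of size $h$.*

**Proof.** For the edges $e$ at $i$, round the numbers $y_e/2$ up or down to integers $s_e$ with sum $\lfloor b/2\rfloor$. Ignore the edges with $s_e=0$.

Consider a remaining edge $e=ij$, and let $l$ be the level of $s_e$. We construct a subflow on the edges at $j$ whose load at every vertex other than $i$ is the size of a set of pieces of that vertex. Its value $c_e$ on $e$ will be a multiple of $U_l$ with
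$$s_e/(2n)\le c_e\le s_e. \tag{7}$$

If $j$ does not hold block $l$, put $c_e=U_l\lfloor s_e/U_l\rfloor$ on $e$ and zero elsewhere. By (T), $c_e$ is the size of a set of top pieces of $j$.

If $j$ holds block $l$, apply property 2 of lemma 7 to $s_e/U_l$. We obtain a subset $A'$ of block $l$ of $j$ and a subset $B'$ of block $l$ of the opposite sign such that $c_e=\|A'\|-\|B'\|$ satisfies (7). Here we use $n_l\le n$. Since $y_e\le2s_e+1<2U_{l+1}$, the other edges at $j$ have total flow at least
$$U_{l+3}-2U_{l+1}\ge(R_l^2-2)U_{l+1}\ge2R_lU_{l+1}.$$
By lemma 10 they absorb $\|B'\|$. Together with $c_e$ on $e$, this gives a subflow with load $\|A'\|$ at $j$, as required.

The network is a forest, so the subflows for different edges $e$ have no edge in common and no vertex other than $i$. Any collection of them can therefore be added. It suffices to find a collection for which $h=\sum c_e$ is a multiple of $U_L$ and at least $\Delta$. By (7), the sum of all $c_e$ lies between $3b/(16n)$ and $b/2$.

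A *bundle of index $l$* is a set of edges whose numbers $c_e$ add up to a multiple of $U_l$ that is at most $R_LU_l$. At the start, each edge for which $s_e$ has level $l<L$ is declared a bundle of index $l$.

Treat the indices $l=0,\dots,L-1$ in turn. Among any $R_l$ bundles of index $l$, some nonempty subfamily has a total divisible by $U_{l+1}$, by the pigeonhole principle for partial sums. This total is at most $R_LU_{l+1}$, so we can replace the subfamily by its union and give that index $l+1$. Repeat this until fewer than $R_l$ bundles of index $l$ are left, and discard those. By (6), the total amount discarded is at most
$$\sum_{l<L}R_LU_{l+1}\le2U_{L+1}\le b/(16n).$$
What is kept are bundles of index $L$ and edges for which $s_e$ has level at least $L$. Their total $h$ is a multiple of $U_L$, and $h\ge b/(8n)\ge\Delta$. □

We can now prove the main result.

**Theorem 12** *For $\theta\in\{1,2\}$ there is a rule, symmetric if $\theta=2$, with the following properties.*

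1. *A player of capacity $b$ is split into at most $(\theta+o(1))\log b/\log\log b$ pieces.*
2. *For every finite or semi-infinite transportation problem $T$ with integer capacities and bounded nonnegative profits, the resulting splitting satisfies*
$$C(w^\Pi)=\{z^p:p\in O_d(T)\}\quad\text{and}\quad\kappa(C(w^\Pi))=\operatorname{Owen}(T).$$

**Proof.** Take the rule constructed above. Part 1 is lemma 9. For part 2, by lemma 5, we must show that every network is rigid. Let $\delta$ vanish on the marked pieces and satisfy $\delta(S)=0$ for all balanced $S$.

First we show that $\delta$ is proportional to size on the top pieces of each vertex $i$. If $L_i=0$, then each piece of $i$ forms a balanced set with the marked piece of a neighbour, so $\delta$ vanishes on all pieces of $i$.

If $L=L_i\ge1$, take $h$ from lemma 11. Then $\delta$ has the same value on all subsets of $\Pi_i$ of size $h$. Let $A$ and $B$ be disjoint sets of top pieces of $i$ with $\|A\|=\|B\|\le\Delta$, such that $A\cup B$ has at most two pieces of each size. By (T), some set of top pieces disjoint from $A\cup B$ has size $h-\|A\|$. Adding it to $A$ and to $B$ gives $\delta(A)=\delta(B)$. Apply this to two single pieces of size $U_L$, and then to any larger top piece and two pieces of half its size. Proportionality follows.

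Next we show by induction that $\delta$ vanishes on every piece of $W_l$. The set $W_0$ consists of marked pieces and of pieces of vertices with $L_i=0$, so the claim holds for $l=0$. Suppose that it holds for $l$, and let $i$ hold block $l$. Since $b_i\ge U_{l+3}\ge2R_lU_{l+1}$, lemma 10 applies to the set of all edges at $i$.

In the first alternative, a neighbour $k$ holds block $l$ of the opposite sign, and $y_{ik}\ge U_{l+1}$. Subsets of equal size of the two blocks then form a balanced set, and $\delta$ vanishes on both base pieces. By the rigidity of the pair, $\delta$ vanishes on every piece of block $l$ of $i$. In the second alternative, every piece of this block forms a balanced set with pieces of $W_l$, and the conclusion is the same. So $\delta$ vanishes on all pieces of blocks of index $l$, throughout the network.

The last statement of lemma 10 now shows, for every $i$ that holds block $l$, that
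$$\delta(A)=0\quad\text{if }A\subset\Pi_i\text{ has the size of a subset of block }l\text{ of the opposite sign.} \tag{8}$$
In particular (8) applies when $\|A\|=U_{l+1}$. If $L_i>l+1$, this covers the base piece of block $l+1$. If $L_i=l+1$, it covers the smallest top pieces, and hence all top pieces by proportionality. So $\delta$ vanishes on every piece of $W_{l+1}$, which completes the induction.

We have shown that $\delta$ vanishes on all pieces of blocks and on all top pieces. Let $r$ be a correcting piece of index $l$ at vertex $i$. If it has the size of a subset of block $l$ of the opposite sign, then $\delta(r)=0$ by (8). Otherwise it has the size of a subset $A$ of block $l$ of $i$. Then $r$ and the complement of $A$ in that block have total size $U_{l+1}$, and (8) again gives $\delta(r)=0$. Hence $\delta=0$. □

Theorems 3 and 12 together answer the question of the introduction.

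**Corollary 13** *Let $F(b)$ be the least number such that every transportation problem with capacities at most $b$ has a competitive splitting with at most $F(b)$ pieces per player. Then*
$$F(b)=(1+o(1))\frac{\log b}{\log\log b}.$$
*Every symmetric competitive rule splits capacity $b$ into at least $(2-o(1))\log b/\log\log b$ pieces, and some symmetric competitive rule uses $(2+o(1))\log b/\log\log b$ pieces.*

## 7 Final remark

The rules of section 6 improve on the binary rule of example 6 only for very large capacities, and we do not determine the exact number of pieces needed for a given $b$.

The assumption of integer capacities cannot be dropped. For a divisible good with arbitrary positive real capacities, no rule with finitely many pieces per player is competitive. To see this, consider the partitions of a supplier and a demander of capacity 1. Choose $\eta>0$ such that every positive difference $\|A\|-\|B\|$, for sets $A$ of supply pieces and $B$ of demand pieces, is at least $2\eta$. Add a second demander of capacity $\eta$, and let both profits equal 1. The Owen set gives everything to the supplier.

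Now pay $1-\eta$ per unit to the pieces of the supplier, $\eta$ per unit to the pieces of the first demander, and nothing to the second demander. A coalition with $\|B\|\ge\|A\|$ receives at least its supply $\|A\|$. Any other coalition is worth at most $\|B\|+\eta\le\|A\|-\eta\le(1-\eta)\|A\|$. So this payoff is in the core of the split game, and its contraction lies outside the Owen set.
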